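\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{remark}[theo]{Remark}
\newtheorem{exxa}[theo]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pk}[1]{\mathbb{P}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\tod}{\stackrel{d}{\to}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\QED}{\hfill$\Box$}

\begin{document}

\centerline{\Large\bf Limit Types for Maxima of Triangular Arrays of Projections}
\vskip 1cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract:} The H\"usler-Reiss law and its Weibull counterpart arise when an
elliptical or skew elliptical sample is projected on directions which merge as the
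sample grows. We treat samples from an arbitrary distribution on $\R^{d+1}$. Consider
the field of maxima over a window of directions that shrinks at a scalar rate, with a
common scale and affine centring. We prove that, outside countably many Lipschitz
hypersurfaces of directions, a limit with non-degenerate margins is completely dependent
or is of one of three types: the H\"usler-Reiss type, its Weibull counterpart, or a
Fr\'echet type built from the gamma law. For planar samples the possible exceptional sets
are exactly the countable sets. For bounded vectors joint convergence need not be
assumed. In almost every direction whose single projection is in the Weibull max-domain
of attraction, the array converges to the (possibly completely dependent) limit of the
elliptical case. If the vector lies in a ball, then the directions in which a projection
reaches the boundary with Weibull index below $(k+1)/2$ have Hausdorff dimension at most
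$k$, for each integer $k\ge0$.

{\it Key words and phrases:} maxima of triangular arrays; extremal types theorem;
H\"usler-Reiss distribution; skew elliptical distributions; Weibull max-domain of
attraction; exceptional directions.

\section{Introduction}\label{sec1}

H\"usler and Reiss \cite{HR} discovered that Gaussian maxima stay dependent if the
correlation tends to 1 at the right speed. Let $X,Y$ be independent $N(0,1)$ random
variables and suppose that $(1-\rho_n)\ln n\to\lambda^2\in(0,\infty)$. Then the normalized
componentwise maxima of $n$ independent copies of
\begin{equation}\label{pair}
\bigl(X,\ \rho_nX+\sqrt{1-\rho_n^2}\,Y\bigr)
\end{equation}
have the limiting distribution function (df)
\[
H_\lambda(x,y)=\exp\bigl(-\Phi(\lambda_{x,y})e^{-x}-\Phi(\lambda_{y,x})e^{-y}\bigr),
\qquad \lambda_{x,y}=\lambda+\frac{y-x}{2\lambda},
\]
with $\Phi$ the $N(0,1)$ df. For a suitable speed, the same limit appears for every
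spherical vector $(X,Y)$ whose radius is in the Gumbel max-domain of attraction (MDA), see
\cite{Has05}. If the radius is in the Weibull MDA with index $\gamma-1/2$, the limit is
instead
\[
H_{\gamma,\lambda}(x,y)=\exp\Bigl(-|x|^\gamma\,\Upsilon\Bigl(\frac{\lambda_{x,y}}{\sqrt{2|x|}}\Bigr)
-|y|^\gamma\,\Upsilon\Bigl(\frac{\lambda_{y,x}}{\sqrt{2|y|}}\Bigr)\Bigr),\qquad x,y<0,
\]
where $\Upsilon$ is the df with density proportional to $(1-s^2)^{\gamma-1/2}$ on $(-1,1)$,
see \cite{Has08,Has13}. Hashorva and Ling \cite{HL} asked what skewing does to these
limits. They found that both survive when $X$ is replaced by $|X|$ in both components of
\eqref{pair}, and that replacing it in one component multiplies the df by a univariate
factor. Other skew-normal arrays are studied in \cite{BPXS}.

All of these results start from a specific model. They leave open whether $H_\lambda$ and
$H_{\gamma,\lambda}$ owe anything to the underlying spherical symmetry, how often skewing of any
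kind can change them, and whether there is a third law for the Fr\'echet MDA. To pose these
questions, note that \eqref{pair} consists of two projections of one random vector on
directions which approach each other. So let $(X,Y)$ be an \emph{arbitrary} random vector
in $\R\times\R^d$, $d\ge1$, with independent copies $(X_j,Y_j)$, and put
\[
Z(\tau)=X+\ip{\tau}{Y},\qquad M_n(\tau)=\max_{1\le j\le n}\bigl(X_j+\ip{\tau}{Y_j}\bigr),
\qquad\tau\in\R^d .
\]
We call $\tau$ a direction. Up to positive factors the vectors $(1,\tau)$ fill an open
hemisphere, and finitely many hemispheres cover the sphere. A real-valued random field
$\xi$ on $\R^d$ is a \emph{limit at $\tau$} if no $\xi(t)$ is almost surely constant and
there are $a_n>0$, $0<\delta_n\to0$ and affine functions $b_n$ such that
\begin{equation}\label{lim}
\frac{M_n(\tau+\delta_nt)-b_n(t)}{a_n}\ \tod\ \xi(t),\qquad t\in\R^d,
\end{equation}
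in the sense of finite-dimensional distributions. The array \eqref{pair} corresponds to
$d=1$, $\tau=0$ and $\rho_n=(1+\delta_n^2t^2)^{-1/2}$. In the spherical case its extra factor
$\rho_n$ only subtracts a multiple of $t^2$ from the limit.

Theorem \ref{T1} below lists all limits in \eqref{lim}, outside a set of directions which
is countable if $d=1$ and lies in countably many Lipschitz hypersurfaces in general. Besides
complete dependence there are three types. Two of them have the bivariate dfs $H_\lambda$ and
$H_{\gamma,\lambda}$. The third has Fr\'echet margins and appears to be new as a limit of such
arrays. Theorem \ref{T2} shows that for bounded vectors the convergence itself is
automatic: in almost every direction it follows from the univariate Weibull condition.
That theorem also bounds the dimension of the set of directions with a small Weibull
index.

For spherical samples, fields of the form \eqref{lim} go back to Eddy and Gale \cite{EG}.
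The Poisson processes behind our first two types also describe random polytopes
\cite{CSY,CY}. Their intensities are the Gauss-exponential and parabolic measures of
Balkema and Embrechts \cite{BE}, who study exceedances over half-spaces with one limit law
valid uniformly in all directions. Here the limit, the norming constants and the speed of
convergence may all depend on the direction in any way.

Several ideas in the proofs come from geometric measure theory. That blow-up limits are
translation invariant at almost every point is a principle of Preiss \cite{Pre}, applied
to random fields by Falconer \cite{Fal}. We combine it with the classical cone argument
for contingents \cite{Saks}, as Del Nin \cite{DN} does for jump sets. The dimension bounds
are relatives of Marstrand's density theorem \cite{Mar}, and they use the analyticity
argument of Kirchheim and Preiss \cite{KP} together with Federer's dimension reduction.
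Recovering a joint tail from its projections is the theme of \cite{BDM} in the Fr\'echet
case.

Section \ref{sec2} states the results and Section \ref{sec3} shows by three examples that
they are sharp. Section \ref{sec4} contains the proofs, apart from those of three lemmas,
which are in the Appendix.

\section{Main Results}\label{sec2}

\subsection{The three types}

Let $A$ be an $r\times d$ matrix of rank $r$. Given a Poisson process $\{(w_i,s_i)\}$ on
$\R^r\times\R$, put
\begin{equation}\label{eta}
\eta(t)=-\min_i\Bigl(s_i+\frac{|At-w_i|^2}2\Bigr),\qquad t\in\R^d .
\end{equation}
\begin{description}
\item[Type I.] $\xi(t)=|At|^2/2+\eta(t)$, where $r\ge1$ and the intensity is
$(2\pi)^{-r/2}e^s\,dw\,ds$.
\item[Type II.] $\xi(t)=|At|^2/2+\eta(t)$, where $r\ge1$ and, for some $\gamma\ge r/2$, the
intensity is
\begin{equation}\label{nu}
\nu_{\gamma,r}(dw,ds)=\frac{\Gamma(1+\gamma)}{(2\pi)^{r/2}\,\Gamma(1+\gamma-r/2)}\;dw\;
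d\bigl(s^{\gamma-r/2}\bigr),\qquad s\ge0 .
\end{equation}
Here $d(s^0)$ is the unit mass at $0$.
\item[Type III.] $\xi(t)=\max_i v_i(\ip{l}{t}-w_i)_+$, where $l\in\R^d\setminus\{0\}$ and
$\{(w_i,v_i)\}$ is a Poisson process on $\R\times(0,\infty)$ with intensity
$e^wv^{-\alpha-1}\,dw\,dv/\Gamma(\alpha)$ for some $\alpha>0$.
\end{description}
In Types I and II the field $\eta$ is stationary. If $2\lambda=|At|>0$, then
$(\eta(0),\eta(t))$ has df $H_\lambda$ and $H_{\gamma,\lambda}$, respectively.

We call $\xi$ \emph{trivial} if $\xi(t)-\xi(0)$ is almost surely constant for each $t$.
A \emph{Lipschitz hypersurface} is the graph of a Lipschitz function over some hyperplane of
$\R^d$. For $d=1$ it is a point.

\begin{theo}\label{T1}
For every random vector $(X,Y)$ in $\R\times\R^d$ there is a set $\cN\subset\R^d$, covered by
countably many Lipschitz hypersurfaces, with the following property. If $\tau\notin\cN$ and
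$\xi$ is a non-trivial limit at $\tau$ in the sense of \eqref{lim}, then
$\xi\eqd\sigma\xi^*+\ell$, where $\sigma>0$, $\ell$ is an affine function and $\xi^*$ is of
Type I, II or III.
\end{theo}

\begin{remark}\rm
$a)$ Each type occurs on an open set of directions: Type I for a standard Gaussian vector
\cite{HR}, Type II in Example \ref{E2} and Type III in Example \ref{E1}. By Example \ref{E2},
for $d=1$ every countable set is the exceptional set of some vector.

$b)$ Let $\xi$ be of Type III with $\lambda=\ip lt>0$, and let $G$ be the gamma df with shape
$\alpha+1$ and unit scale. Integrating the intensity gives
\[
-\ln\pk{\xi(0)\le x,\ \xi(t)\le y}
=x^{-\alpha}\Bigl(1-G\Bigl(\frac{\lambda x}{y-x}\Bigr)\Bigr)
+e^\lambda y^{-\alpha}\,G\Bigl(\frac{\lambda y}{y-x}\Bigr),\qquad 0<x<y,
\]
and the value $e^\lambda y^{-\alpha}$ for $0<y\le x$. So the gamma law plays the role that the
normal law has in $H_\lambda$ and the beta law has in $H_{\gamma,\lambda}$.

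$c)$ Condition \eqref{lim} concerns all $t$ jointly, and $\delta_n$ is a scalar. We do not
classify limits of a single pair, or limits under matrix scalings of the window. The
half-skew pair of \cite{HL} is not a pair of merging projections of one vector, so it is
outside this setting.
\end{remark}

\subsection{Bounded vectors in the Weibull MDA}

Suppose now that $(X,Y)$ lies almost surely in a compact convex set $C$, and put
\[
h(\tau)=\max_{(x,y)\in C}\bigl(x+\ip\tau y\bigr),\qquad
T(\tau,u)=\pk{Z(\tau)>h(\tau)-u},\quad u>0 .
\]
Let $E$ be the set of directions $\tau$ which satisfy the following two conditions.
\begin{itemize}
\item[(i)] $T(\tau,\cdot)$ is positive and there is $\gamma=\gamma(\tau)\in(0,\infty)$ with
$T(\tau,xu)/T(\tau,u)\to x^\gamma$ as $u\downarrow0$, for all $x>0$.
\item[(ii)] $h(\tau+t)=h(\tau)+\ip{\nabla h(\tau)}t+\ip{Qt}t/2+o(|t|^2)$ as $t\to0$, for a
symmetric matrix $Q=Q(\tau)$.
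\end{itemize}
If $C$ is the convex hull of the support, (i) says precisely that $Z(\tau)$ is in the
Weibull MDA. Since $h$ is convex, (ii) holds almost everywhere by Alexandrov's theorem
\cite{EvG}. If $C$ is a ball, it holds everywhere with $Q$ positive definite.

For $\tau\in E$ write $Q=A^\top A$ with $A$ an $r\times d$ matrix of rank $r\ge0$, and let
$a_n=\inf\{u>0:T(\tau,u)\ge1/n\}$. We call $\tau$ \emph{elliptic} if $\gamma\ge r/2$ and
\begin{equation}\label{conv}
\frac{M_n(\tau+\sqrt{a_n}\,t)-h(\tau+\sqrt{a_n}\,t)}{a_n}\ \tod\ \eta(t),\qquad t\in\R^d,
\end{equation}
with $\eta$ given by \eqref{eta} and \eqref{nu}. By (ii), this is \eqref{lim} with a limit of
Type II if $r\ge1$, and with a trivial limit if $r=0$. We call $\tau$ \emph{weakly elliptic}
if $\gamma\ge r/2$ and \eqref{conv} holds along a subsequence.

Below $\dim$ is Hausdorff dimension. A Borel measure $\mu$ is \emph{$p$-regular} if
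$\mu(B(\tau,\rho))/\rho^p$ is bounded away from $0$ and $\infty$ for $\tau$ in its support and
$0<\rho\le1$, where $B(\tau,\rho)$ is the closed ball.

\begin{theo}\label{T2}
Let $(X,Y)$ be any random vector with values in a compact convex set $C$, and let $E$ be as
above.

$a)$ Lebesgue almost every $\tau\in E$ is elliptic. The same holds for $\mu$-almost every
$\tau\in E$ whenever $\mu$ is $p$-regular with $p>d-1$.

$b)$ $\dim\{\tau\in E:\ \tau\text{ is not weakly elliptic}\}\le d-1$.

$c)$ For $k=0,1,\dots,d-1$,
\[
\dim\Bigl\{\tau\in E:\ Q(\tau)\text{ is positive definite and }\gamma(\tau)<\frac{k+1}2\Bigr\}\le k .
\]
\end{theo}

\begin{remark}\rm
$a)$ Condition (i) involves one projection at a time. No uniformity in $\tau$ is required,
and the tails in different directions need not be comparable.

$b)$ Take $(X,Y)=R(\cos\Theta,\sin\Theta)$ with $0\le R\le1$ as in \cite{HL}, but let $(R,\Theta)$
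have any joint law. In almost every direction whose projection has endpoint $1$ and is in
the Weibull MDA, the limit is $H_{\gamma,\lambda}$. The inequality $\gamma\ge1/2$, which in the
spherical case comes from the uniform angle, can fail only on a set of such directions of
dimension zero.
\end{remark}

\section{Examples}\label{sec3}

\begin{exxa}[Fr\'echet case]\label{E1}\rm
Let $d=1$ and $(X,Y)=R(S,1)$, where $S$ is uniform on $(0,\alpha_0)$ and
$\pk{R>x\mid S}=x^{-S}$, $x\ge1$. Thus the tail index varies with the angle. Fix
$\tau=-\alpha\in(-\alpha_0,0)$. Define $c_n>1$ by $\alpha_0c_n^\alpha\ln c_n=n$, and put
$\delta_n=1/\ln c_n$, $a_n=c_n\delta_n$. If $S=\alpha-\delta_nw$, then
$Z(\tau+\delta_nt)/a_n=R(t-w)/c_n$. For finitely many $t_i\in\R$ and $x_i>0$ let
$\phi(w)=\max_i(t_i-w)_+/x_i$. On the range of $w$ we have $\phi=O(\ln c_n)$. Hence for large $n$
\[
n\,\pk{Z(\tau+\delta_nt_i)>a_nx_i\text{ for some }i}
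=\int_{(\alpha-\alpha_0)/\delta_n}^{\max t_i}\phi(w)^{\alpha-\delta_nw}e^w\,dw
\ \to\ \int_\R\phi(w)^\alpha e^w\,dw,
\]
the integrand being dominated by $(1+\phi^{\alpha_0})e^w$. So at every
$\tau\in(-\alpha_0,0)$ the limit is a positive multiple of a field of Type III. Replacing $Y$ by
$Yl$ gives the same in $\R^d$.
\end{exxa}

\begin{exxa}[Skewing]\label{E2}\rm
Let $S$ have df $s^\alpha$ on $[0,1]$, with $S=0$ if $\alpha=0$. Let $Y$ be independent of $S$
and put $X=-S-|Y|^2/2$. Then
\begin{equation}\label{par}
Z(\tau)=\frac{|\tau|^2}2-S-\frac{|\tau-Y|^2}2 .
\end{equation}
Let $\Gamma_1,\Gamma_2,\dots$ be graphs of $C^1$ functions over hyperplanes of $\R^d$ (points if
$d=1$), and let $G_k$ be one of the two open sides of $\Gamma_k$. Give $Y$ the skewed density
\[
f=c\,\varphi\cdot\Bigl(1+\sum_k3^{-k}1_{G_k}\Bigr),
\]
with $\varphi$ the standard normal density. For each $\tau$ the limit
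$f_\tau(w)=\lim_{\delta\downarrow0}f(\tau+\delta w)$ exists for almost every $w$. Take
$\delta_n=n^{-1/(d+2\alpha)}$ and $a_n=\delta_n^2$. By \eqref{par} and dominated convergence,
$|t|^2/2+\eta(t)$ is a limit at $\tau$, where $\eta$ is given by \eqref{eta} with $A$ the
identity and intensity $f_\tau(w)\,dw\,d(s^\alpha)$.

If $\tau\notin\bigcup_k\Gamma_k$, then $f_\tau$ is constant and the limit is a multiple of a field
of Type II. Otherwise $f_\tau$ is not almost everywhere constant, because
$3^{-k}>\sum_{j>k}3^{-j}$. The law of $\eta$ determines the intensity (Lemma \ref{L2}), so
$\eta$ is not stationary. But each $\eta(t)$ has upper endpoint $0$, and a field which is
trivial or of Type II becomes stationary when its upper endpoints are subtracted. Types I and
III have unbounded margins. As a non-trivial limit is unique up to norming
(Lemma \ref{L1}), the conclusion of Theorem \ref{T1} fails exactly on $\bigcup_k\Gamma_k$.
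\end{exxa}

\begin{exxa}[Small Weibull index]\rm
In \eqref{par} let $0<\alpha<1/2$, and let $Y$ be uniform on $F=(-1,1)^k\times\{0\}^{d-k}$
with $0\le k\le d-1$. Take $C=\{(x,y):-d-1\le x\le-|y|^2/2\}$, so that $h(\tau)=|\tau|^2/2$
near $F$. Every $\tau\in F$ belongs to $E$, with $Q$ the identity and
$\gamma=\alpha+k/2<(k+1)/2$. So the bound in Theorem \ref{T2}\,$c)$ is attained. The case $k=d-1$
shows that the bound in $b)$ and the condition $p>d-1$ in $a)$ cannot be improved.
\end{exxa}

\section{Proofs}\label{sec4}

We need three lemmas. Call a random convex function $\xi$ on $\R^d$ \emph{proper} if it is
non-trivial and no $\xi(t)$ is almost surely constant. Let $\cG$ be the group of maps
\[
gf=\sigma f(\kappa\,\cdot)+\ell,\qquad \sigma,\kappa>0,\quad\ell\text{ affine},
\]
with the topology of its parameters. It acts continuously on $C(\R^d)$, which carries the
topology of locally uniform convergence.

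\begin{lem}\label{L1}
Let $\xi_j$ be random convex functions whose finite-dimensional distributions converge to
those of a real-valued field $\xi$. Then $\xi$ has a convex version and $\xi_j\tod\xi$ in
$C(\R^d)$. If moreover $g_j\in\cG$, $g_j\xi_j\tod\xi'$, and both $\xi$ and $\xi'$ are proper,
then there is a unique $g\in\cG$ with $g\xi\eqd\xi'$, and $g_j\to g$.
\end{lem}

We identify $(v,u)\in\R^r\times\R$ with the affine function $t\mapsto u+\ip tv$, and write
$J(t,x)=\{(v,u):u+\ip tv>x\}$.

\begin{lem}\label{L2}
Let $\xi$ be the limit in finite-dimensional distributions of the maximum of $n$ independent
and identically distributed affine functions on $\R^r$, whose law may depend on $n$. Suppose
that all $\xi(t)$ have continuous dfs with the same lower endpoint $\omega\in\{-\infty,0\}$.
Then there is a unique Radon measure $\nu$ on $\Omega=\bigcup_{t,\,x>\omega}J(t,x)$ such that
\[
\pk{\xi(t_i)\le x_i,\ i\le k}=\exp\Bigl(-\nu\Bigl(\bigcup_{i\le k}J(t_i,x_i)\Bigr)\Bigr),
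\qquad k\ge1,\ t_i\in\R^r,\ x_i>\omega .
\]
\end{lem}

For $z\in\R^r$ put $D_z(w,s)=s+|z-w|^2/2$. On $\R^r\times[0,\infty)$ the triangle inequality gives
\begin{equation}\label{tri}
\bigl|\sqrt{2D_z}-\sqrt{2D_{z'}}\bigr|\le|z-z'| .
\end{equation}
For a measure $\nu$ on this set and a fixed $\gamma>0$ let
\[
\cA(\nu)=\bigl\{z\in\R^r:\ \nu\{D_z<x\}=x^\gamma\text{ for all }x>0\bigr\}.
\]

\begin{lem}\label{L3}
Suppose that $0\in\cA(\nu)$.

$a)$ If $\cA(\nu)=\R^r$, then $\gamma\ge r/2$ and $\nu=\nu_{\gamma,r}$.

$b)$ $\cA(\nu)$ is the zero set of a real analytic function on $\R^r$.

$c)$ If $\dim\cA(\nu)>k$ for an integer $k\ge0$, then $\gamma\ge(k+1)/2$.
\end{lem}

We shall use that the zero set of a real analytic function on $\R^r$, not identically zero, is
a countable union of smooth submanifolds of dimension at most $r-1$, see \cite[Chapter 6]{KrP}.

\medskip
\textsc{Proof of Theorem \ref{T1}:}
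\emph{Step 1: the exceptional set.} Fix a countable base for the weak topology on the laws on
$C(\R^d)$. For a set $O$ of this base and $N\ge1$ let
\[
P(O,N)=\bigl\{\tau:\ \text{for each }n\ge N\text{ there is }g\in\cG\text{ such that }
g[M_n(\tau+\cdot)]\text{ has its law in }O\bigr\}.
\]
Call $\tau\in P=P(O,N)$ a \emph{cone point} of $P$ if there are a non-empty open cone
$V\subset\R^d\setminus\{0\}$ and $\varepsilon>0$ with $P\cap(\tau+V)\cap B(\tau,\varepsilon)=\emptyset$.
Let $\cN$ be the set of all cone points of all the sets $P(O,N)$.

We may take $\varepsilon$ rational and $V$ from a fixed countable family of circular cones. Split
the cone points belonging to given $O,N,V,\varepsilon$ into countably many pieces of diameter less than
$\varepsilon$. Two points $\tau,\tau'$ of one piece satisfy $\tau'-\tau\notin V\cup(-V)$. So the piece lies
in a Lipschitz graph over the hyperplane orthogonal to the axis of $V$. Hence $\cN$ is covered
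as claimed.

From now on $\tau\notin\cN$ and $\xi$ is a non-trivial limit at $\tau$. By Lemma \ref{L1} we may take
$\xi$ convex, and then it is proper. The left-hand side of \eqref{lim} is
$\xi_n=g_n[M_n(\tau+\cdot)]$, where $g_n\in\cG$ has $\sigma=1/a_n$ and $\kappa=\delta_n$.

\smallskip
\emph{Step 2: changing the sample size.} The finite-dimensional dfs of
$g_ng_{n+1}^{-1}\xi_{n+1}=g_n[M_{n+1}(\tau+\cdot)]$ are those of $\xi_n$ raised to the power $1+1/n$.
So this field also tends to $\xi$, and Lemma \ref{L1} gives
\begin{equation}\label{ratio}
\delta_{n+1}/\delta_n\to1 .
\end{equation}
Similarly, for an integer $m\ge1$, the field $g_ng_{mn}^{-1}\xi_{mn}$ tends to the maximum
$\xi^{\vee m}$ of $m$ independent copies of $\xi$. This field is proper, since degeneracy of a margin
or of an increment can be read from the bivariate dfs and passes to their $m$th roots. Hence
\begin{equation}\label{stab}
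\xi^{\vee m}\eqd\sigma_m\,\xi(\kappa_m\,\cdot)+\ell_m,\qquad
\kappa_m=\lim_{n\to\infty}\delta_n/\delta_{mn},
\end{equation}
with $\sigma_m>0$ and $\ell_m$ affine. As $\delta_n\to0$, we have $\kappa_2\ge1$. By the univariate
extremal types theorem \cite{Res}, $\xi(0)$ is of Weibull, Gumbel or Fr\'echet type, according as
$\sigma_2<1$, $\sigma_2=1$ or $\sigma_2>1$.

\smallskip
\emph{Step 3: changing the direction.} Fix $z\in\R^d\setminus\{0\}$. Choose sets $O_j$ of the base
which contain the law of $\xi$ and shrink to it. By \eqref{lim}, $\tau\in P(O_j,N_j)$ for some
$N_j$. Since $\tau$ is not a cone point, $P(O_j,N_j)$ contains points $\tau_j\ne\tau$, arbitrarily close
to $\tau$, for which the angle between $\tau_j-\tau$ and $z$ is less than $1/j$.

For small $\rho>0$ let $n(\rho)$ be the largest $n$ with $\delta_n\ge\rho$. As $\rho\downarrow0$ we have
$n(\rho)\to\infty$, and $\delta_{n(\rho)}/\rho\to1$ by \eqref{ratio}. Take $\tau_j$ so close to $\tau$ that
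$n_j=n(|\tau_j-\tau|/|z|)\ge\max(j,N_j)$. Then $z_j=(\tau_j-\tau)/\delta_{n_j}\to z$, and therefore
\[
\xi_{n_j}(z_j+\cdot)\tod\xi(z+\cdot).
\]
The field on the left lies in the $\cG$-orbit of $M_{n_j}(\tau_j+\cdot)$. Because
$\tau_j\in P(O_j,N_j)$, this orbit also contains a field with law in $O_j$, and these fields tend to
$\xi$. Translates of $\xi$ are proper, so Lemma \ref{L1} yields
$\xi(z+\cdot)\eqd\sigma\xi(\kappa\,\cdot)+\ell$ for some $\sigma,\kappa,\ell$ depending on $z$.

If $\kappa\ne1$, the map $t\mapsto z+t/\kappa$ has a fixed point $t_0$. The law of $\xi(t_0+\cdot)$ is then
fixed by an element of $\cG$ other than the identity, which contradicts the uniqueness in Lemma
\ref{L1}. Thus
\begin{equation}\label{shift}
\xi(z+\cdot)\eqd\sigma(z)\,\xi+L_z,\qquad z\in\R^d,
\end{equation}
with $\sigma(z)>0$ and $L_z$ affine. By Lemma \ref{L1} both are unique and continuous in $z$. Applying
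\eqref{shift} twice gives
\begin{equation}\label{coc}
\sigma(z+z')=\sigma(z)\sigma(z'),\qquad L_{z+z'}(t)=\sigma(z)L_{z'}(t)+L_z(z'+t).
\end{equation}
In particular $\sigma(z)=e^{\ip lz}$ for some $l\in\R^d$.

We shall use the following observation twice. If the law of $\xi$ is invariant under
translation by all multiples of $z$, then $\xi$ is almost surely constant on the lines parallel to
$z$. Indeed, a non-constant convex function on a line tends to $+\infty$ at one end, while the law
of $\xi(t+yz)$ does not depend on $y\in\R$.

\smallskip
\emph{Step 4: the case $l=0$.} Rescale and shift $\xi$ so that $\xi(0)$ has a standard extreme
value df. Put $q(z)=L_z(0)$. By \eqref{coc},
\[
q(z+z')-q(z)-q(z')=L_z(z')-L_z(0).
\]
The right-hand side is linear in $z'$ and the left-hand side is symmetric. So the continuous
function $q$ is a polynomial of degree at most 2. After subtracting a linear function from $\xi$ we
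have $q(t)=\ip{Qt}t/2$ with $Q$ symmetric. Since $L_z(t)=q(z+t)-q(t)$, the field $\eta=\xi-q$ is
stationary.

Convexity gives $\eta(t)+\eta(-t)-2\eta(0)+2q(t)\ge0$. Letting $t\to\infty$ along rays shows that $Q$ is
positive semidefinite. Write $Q=A^\top A$ with $A$ an $r\times d$ matrix of rank $r$. By the
observation in Step 3, $\xi(t)=\tilde\xi(At)$, where $\tilde\xi$ is the composition of $\xi$ with a
right inverse of $A$. As $\xi$ is non-trivial, $r\ge1$.

Comparing the margins in \eqref{stab} shows that $(1-\sigma_m\kappa_m^2)q-\ell_m$ is constant. Hence
$\sigma_m\kappa_m^2=1$ and $\ell_m$ is constant. In particular $\sigma_2\le1$, which excludes Fr\'echet
margins. Let $\nu$ be the measure of Lemma \ref{L2} for $\tilde\xi$, with $\omega=-\infty$. In the
coordinates $w=v$, $s=-u-|v|^2/2$ we have
\[
u+\ip zv=|z|^2/2-D_z(w,s).
\]

If $\xi(0)$ is Weibull with index $\gamma$, stationarity gives $\nu\{D_z<x\}=x_+^\gamma$ for all
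$z\in\R^r$ and $x\in\R$. Taking $x=0$ and all rational $z$ shows that $\nu\{s<0\}=0$. By Lemma
\ref{L3}\,$a)$, $\xi$ is of Type II.

If $\xi(0)$ is Gumbel, then $\sigma_m=\kappa_m=1$ and $\ell_m=\ln m$. By the uniqueness of $\nu$, the Radon
measure $e^u\nu(dv,du)$ is invariant under the shifts $u\mapsto u+\ln m$. These generate a dense group,
so $\nu=\pi(dv)\,e^{-u}du$ for some measure $\pi$. The margins give
$\int e^{\ip zv}\pi(dv)=e^{|z|^2/2}$ for all $z$. So $\pi$ is the standard normal law (compare
\cite{EK}), and $\xi$ is of Type I.

\smallskip
\emph{Step 5: the case $l\ne0$.} By \eqref{shift}, translating $\xi^{\vee m}$ by $z$ multiplies it in
law by $e^{\ip lz}$, up to an affine function. For the right-hand side of \eqref{stab} the factor is
$e^{\kappa_m\ip lz}$. Hence $\kappa_m=1$ for all $m$.

If $\xi(0)$ were Gumbel with scale $c$, then $\xi(t)$ would be Gumbel with scale $ce^{\ip lt}$. Then
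$\ell_2(t)=ce^{\ip lt}\ln2$, which is not affine. So $\sigma_2\ne1$, and the finite endpoint of $\xi(t)$ is
$\ell_2(t)/(1-\sigma_2)$. Subtract this affine function from $\xi$. In the Weibull case $\xi$ is now a
non-positive convex function on $\R^d$, hence constant, which is excluded. So the margins are Fr\'echet
with some index $\alpha$ and lower endpoint $0$. Comparing endpoints gives $\ell_m=0$ and $L_z=0$.

By the observation in Step 3, $\xi(t)=\tilde\xi(\alpha\ip lt)$ for a process $\tilde\xi$ on $\R$, and
\begin{equation}\label{fre}
\tilde\xi^{\vee m}\eqd m^{1/\alpha}\tilde\xi,\qquad
\tilde\xi(z+\cdot)\eqd e^{z/\alpha}\tilde\xi,\quad z\in\R .
\end{equation}
Let $\nu$ be the measure of Lemma \ref{L2} for $\tilde\xi$, with $\omega=0$. For each $x>0$ we have
$\nu(J(t,x))=ce^tx^{-\alpha}\to0$ as $t\to-\infty$. A point of $\Omega$ with $v\le0$ lies in $J(t,x)$ for
some rational $x>0$ and all sufficiently negative $t$. So $\nu\{v\le0\}=0$ by Fatou's lemma.

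On $\{v>0\}$ write $u=-vw$, so that $u+tv=v(t-w)$. By the first relation in \eqref{fre}, the measure
$v^\alpha\nu(dw,dv)$ is invariant under the maps $v\mapsto m^{1/\alpha}v$, and hence under all dilations of
$v$. So $\nu=\pi(dw)\,v^{-\alpha-1}dv$ with $\pi$ a Radon measure on $\R$. The second relation gives
$\pi(z+\cdot)=e^z\pi$ for all $z$, so $\pi$ is a multiple of $e^w\,dw$. Thus $\xi$ is a positive multiple of
a field of Type III. \QED

\medskip
\textsc{Proof of Theorem \ref{T2}:}
The function $T$ is Borel, and it is monotone and left-continuous in $u$, while $h$ is
continuous. So (i) and (ii) can be tested along rationals, and $E,\gamma,Q,a_n$ are Borel. The
laws of both sides of \eqref{conv} are then Borel functions of $\tau$, so the sets in $b)$ and $c)$ are
Borel. For $\tau\in E$, regular variation gives
\begin{equation}\label{an}
a_n\to0,\qquad a_{n+1}/a_n\to1,\qquad nT(\tau,a_nx)\to x^\gamma,\quad x>0 .
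\end{equation}

Call a compact set $K\subset E$ \emph{uniform} if $\gamma$ is continuous on $K$ and the convergence in (i)
is uniform in $\tau\in K$ and $x\in(0,1]$. For fixed $\tau$ it is uniform in $x\in(0,1]$ by monotonicity.
By the theorems of Egorov and Lusin, for any Radon measure $\mu$, each Borel subset of $E$ is a countable
union of uniform sets up to a $\mu$-null set. Write $\cH^p$ for Hausdorff measure and $\cH^p_\infty$ for
Hausdorff content.

\smallskip
\emph{Claim.} Let $K$ be uniform, $\tau\in K$ and $p>0$. Suppose that for some $c>0$ and some sequence
$n_j\to\infty$
\begin{equation}\label{thick}
\cH^p_\infty\bigl(K\cap B(\tau,\sqrt{a_{n_j}})\bigr)\ge c\,a_{n_j}^{p/2},
\end{equation}
where $a_n=a_n(\tau)$. If $p>d-1$, then $\gamma\ge r/2$ and \eqref{conv} holds along a subsequence of $(n_j)$.
If $Q(\tau)$ is positive definite and $p>k$ for an integer $k\ge0$, then $\gamma\ge(k+1)/2$.

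\smallskip
To prove the claim, let $\nu_n$ be $n$ times the law of
\[
(V,U)=\Bigl(\frac{Y-\nabla h(\tau)}{\sqrt{a_n}},\ \frac{h(\tau)-Z(\tau)}{a_n}\Bigr),
\]
and put $q_n(t)=\bigl(h(\tau+\sqrt{a_n}t)-h(\tau)-\sqrt{a_n}\ip{\nabla h(\tau)}t\bigr)/a_n$. Almost surely,
for all $t$,
\begin{equation}\label{def}
\Delta_n(t):=\frac{(h-Z)(\tau+\sqrt{a_n}\,t)}{a_n}=U-\ip tV+q_n(t)\ge0 .
\end{equation}
By (ii), $q_n(t)\to|At|^2/2$ locally uniformly. Since $h$ is also convex and Lipschitz,
$0\le q_n(t)\le L|t|^2$ for all $n$ and $t$, with some $L>0$. Taking $t=V/(2L)$ in \eqref{def} gives
$|V|^2\le4LU$. So for bounded $t$ and $x$, the event $\Delta_n(t)<x$ confines $(V,U)$ to a compact set
which does not depend on $n$.

By \eqref{an}, $\nu_n\{u<x\}\to x^\gamma$. Passing to a subsequence, we may assume that $\nu_{n_j}$ converges
vaguely to a measure $\nu$. By \eqref{def}, $\nu$ is carried by the points with $u\ge\ip tv-|At|^2/2$ for all
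$t$. These are the points
\[
v=A^\top w,\qquad u=s+|w|^2/2,\qquad (w,s)\in\R^r\times[0,\infty),
\]
and we regard $\nu$ as a measure in $(w,s)$. At such a point $u-\ip tv+|At|^2/2=D_{At}(w,s)$. Hence, if
$t_j\to t$, then
\begin{equation}\label{F}
n_j\,T\bigl(\tau+\sqrt{a_{n_j}}\,t_j,\ a_{n_j}x\bigr)\ \to\ F_t(x):=\nu\{D_{At}<x\}
\end{equation}
at all continuity points $x>0$ of $F_t$. In particular $F_0(x)=x^\gamma$. By \eqref{tri} it follows that
$F_t(y)/y^\gamma\to1$ as $y\to\infty$, for every $t$.

Along a further subsequence the compact sets $K_j=B(0,1)\cap(K-\tau)/\sqrt{a_{n_j}}$ converge in the
Hausdorff metric to a compact set $K_\infty$. An open cover of $K_\infty$ covers $K_j$ for large $j$. So
\eqref{thick} gives $\cH^p_\infty(K_\infty)\ge c$, and $\dim K_\infty\ge p$.

Let $t\in K_\infty$, and choose $t_j\in K_j$ with $t_j\to t$. Since $K$ is uniform, \eqref{F} gives
$F_t(x)=(x/y)^\gamma F_t(y)$ for continuity points $x<y$. Letting $y\to\infty$ we obtain $F_t(x)=x^\gamma$. Thus
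\[
AK_\infty\subset\cA(\nu).
\]
If $A$ is invertible and $p>k$, Lemma \ref{L3}\,$c)$ gives $\gamma\ge(k+1)/2$. If $p>d-1$, let $\Psi$ be the
analytic function of Lemma \ref{L3}\,$b)$. Then $t\mapsto\Psi(At)$ vanishes on a set of dimension greater than
$d-1$, hence everywhere. So $\cA(\nu)=\R^r$, and Lemma \ref{L3}\,$a)$ gives $\gamma\ge r/2$ and
$\nu=\nu_{\gamma,r}$. The level sets of each $D_z$ are $\nu$-null. Therefore, for finitely many $t_i$ and $x_i>0$,
\[
\bigl(1-\pk{\Delta_{n_j}(t_i)<x_i\text{ for some }i}\bigr)^{n_j}
\ \to\ \exp\Bigl(-\nu_{\gamma,r}\Bigl(\bigcup_i\{D_{At_i}<x_i\}\Bigr)\Bigr).
\]
This is \eqref{conv} along the subsequence, and the claim is proved.

\smallskip
$a)$ Lebesgue measure is $d$-regular, so let $\mu$ be $p$-regular with $p>d-1$. It suffices to treat
$\mu$-almost every point $\tau$ of a uniform set $K$. By the density theorem for Radon measures
\cite[Corollary 2.14]{Mat}, we may assume that $\mu(K\cap B(\tau,\rho))\ge c\rho^p$ for all small $\rho$. The upper
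bound on $\mu$ then gives $\cH^p_\infty(K\cap B(\tau,\rho))\ge c'\rho^p$ for all small $\rho$. So \eqref{thick} holds
eventually along every sequence $n_j\to\infty$. By the claim, each subsequence has a further one along which
\eqref{conv} holds. Hence $\tau$ is elliptic.

\smallskip
$b)$ and $c)$ Let $E'\subset E$ be a Borel set with $\dim E'>p>0$. By Frostman's lemma
\cite[Theorem 8.8]{Mat}, it carries a non-zero Radon measure $\mu$ with $\mu(B(\tau,\rho))\le\rho^p$ for all $\tau$
and $\rho$. Hence $E'$ contains a uniform set $K$ with $\mu(K)>0$, and so $\cH^p(K)>0$. By
\cite[2.10.19(2)]{Fed},
\[
\limsup_{\rho\downarrow0}\rho^{-p}\,\cH^p_\infty(K\cap B(\tau,\rho))>0
\]
for $\cH^p$-almost every $\tau\in K$. Fix such a $\tau$. By \eqref{an}, for each small $\rho$ some $\sqrt{a_n}$ lies in
$[\rho,2\rho]$. So \eqref{thick} holds for some sequence $n_j\to\infty$.

By the claim, a Borel subset of $E$ of dimension greater than $d-1$ contains a weakly elliptic direction. This
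proves $b)$. Likewise, a Borel subset of dimension greater than $k$ on which $Q$ is positive definite contains
a direction with $\gamma\ge(k+1)/2$. This proves $c)$. \QED

\section*{Appendix}

\textsc{Proof of Lemma \ref{L1}:}
On a cube, the supremum norm and the Lipschitz constant of a convex function are bounded by a constant times
its largest absolute value at the centre and the vertices of the doubled cube. So $(\xi_j)$ is tight in
$C(\R^d)$, and the first assertion follows.

Let $g_j$ have parameters $\sigma_j,\kappa_j,\ell_j$. By the convergence of types theorem \cite{Res} at $t=0$,
$\sigma_j$ has a limit in $(0,\infty)$. Suppose that $\kappa_j\to0$ along a subsequence. Then
$\xi_j(\kappa_jt)-\xi_j(0)\to0$ in probability, so $(g_j\xi_j)(t)-(g_j\xi_j)(0)$ differs from a constant by a term
which tends to $0$ in probability. Hence $\xi'$ is trivial, a contradiction. The same argument for $g_j^{-1}$
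excludes $\kappa_j\to\infty$. By tightness, $\ell_j(t)$ is then bounded for each $t$. So $(g_j)$ is relatively
compact in $\cG$, and each limit point $g$ satisfies $g\xi\eqd\xi'$.

If $g\xi\eqd\xi$, what we have just shown applies to $\xi_j=\xi$ and $g_j=g^j$. So the powers of $g$ are relatively
compact. This forces $\sigma=\kappa=1$ and then $\ell=0$. Uniqueness follows, and with it the convergence of $g_j$.
\QED

\medskip
\textsc{Proof of Lemma \ref{L2}:}
Let $\nu_n$ be $n$ times the law of one affine function in the $n$th row. For $x>\omega$,
\[
\nu_n(J(t,x))\to-\ln\pk{\xi(t)\le x},
\]
and the limit is finite, continuous in $x$ and tends to $0$ as $x\to\infty$. A compact subset of $\Omega$ is covered
by finitely many sets $J(t,x)$. So a subsequence of $\nu_n$ converges vaguely on $\Omega$ to a Radon measure $\nu$.
By the continuity in $x$, the boundary of each $J(t,x)$ is $\nu$-null.

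No mass in $J(t,x)$ escapes. Indeed, a point of $J(t,x)$ with $\max_i|v_i|>y$ lies in one of the sets
$J(t\pm e_i,x+y)$, where the $e_i$ are the coordinate vectors. These sets and $J(t,y)$ have small limiting mass
when $y$ is large, and what remains of $J(t,x)$ is relatively compact in $\Omega$. So $\nu_n(J)\to\nu(J)$ along the
subsequence for every finite union $J=\bigcup_iJ(t_i,x_i)$. Since $(1-\nu_n(J)/n)^n$ tends to
$\pk{\xi(t_i)\le x_i,\ i\le k}$, the formula follows.

By inclusion-exclusion the formula determines $\nu$ on finite intersections of the sets $J(t,x)$. These
intersections have finite measure and generate the Borel sets of $\Omega$, and countably many of them cover
$\Omega$. So $\nu$ is unique. \QED

\medskip
\textsc{Proof of Lemma \ref{L3}:}
If $z\in\cA(\nu)$, then
\begin{equation}\label{lap}
\Psi_\beta(z):=\int e^{-\beta D_z}\,d\nu-\Gamma(1+\gamma)\beta^{-\gamma}=0,\qquad\beta>0 .\tag{A.1}
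\end{equation}

$a)$ Since $D_z=D_0-\ip zw+|z|^2/2$, the identities \eqref{lap} prescribe the joint Laplace transform of
$(D_0,w)$ under the finite measure $e^{-D_0}\nu$ in a neighbourhood of the origin. So they determine $\nu$. Every
translate of $\nu$ in $w$ satisfies the same identities. Hence $\nu=dw\,\pi(ds)$ for a measure $\pi$ on
$[0,\infty)$, and \eqref{lap} becomes
\[
\int e^{-\beta s}\,\pi(ds)=(2\pi)^{-r/2}\,\Gamma(1+\gamma)\,\beta^{-(\gamma-r/2)} .
\]
The left-hand side is non-increasing in $\beta$, so $\gamma\ge r/2$. Inverting the transform gives \eqref{nu}.

$b)$ A measure on $[0,\infty)$ is determined by finite values of its Laplace transform at the positive integers. So
$z\in\cA(\nu)$ if and only if $\Psi_\beta(z)=0$ for $\beta=1,2,\dots$. Since $|w|^2\le2D_0$ and
$\nu\{D_0<x\}=x^\gamma$, each $\Psi_\beta$ extends to an entire function on $\mathbb C^r$. Choose
$\varepsilon_\beta>0$ such that $\varepsilon_\beta|\Psi_\beta|^2\le2^{-\beta}$ on the complex ball of radius $\beta$. Then
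$\Psi=\sum_{\beta\ge1}\varepsilon_\beta\Psi_\beta^2$ is entire, and its real zero set is $\cA(\nu)$.

$c)$ By $b)$, $\cA(\nu)$ contains a smooth submanifold of dimension $k+1$. Let $z_0$ be a point of it, with tangent
space $W$. For $\rho>0$ let $\nu^\rho$ be $\rho^{-2\gamma}$ times the image of $\nu$ under
$(w,s)\mapsto((w-z_0)/\rho,\ s/\rho^2)$. Then $\cA(\nu^\rho)=(\cA(\nu)-z_0)/\rho$ contains $0$. So $\nu^\rho$ converges
vaguely to some $\nu'$ along a sequence $\rho\downarrow0$. Each $z\in W$ is a limit of points of $\cA(\nu^\rho)$, and the
sets $\{D_z\le x\}$ are compact. With \eqref{tri} this gives $W\subset\cA(\nu')$.

Write $w=w'+w''$ with $w'\in W$ and $w''\perp W$. The image of $\nu'$ under $(w,s)\mapsto(w',\ s+|w''|^2/2)$ satisfies
the hypothesis of $a)$ on $W\times[0,\infty)$. Hence $\gamma\ge(k+1)/2$. \QED

\end{document}
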